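# A short proof that completion rules find all minimal action models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Planning; Action model learning; Partial traces; Minimal models

## Abstract

A planner needs an action model, and such a model can be learned from partially observed executions. Lamanna, Serafini, Saetti, Gerevini and Traverso gave completion rules for this task. Their main result says that every non-contradictory leaf of the resulting search tree yields a model consistent with the observations, and that every minimal consistent model arises in this way. Their proof uses nine lemmas and two auxiliary rules. We give a direct proof that needs none of these. Its main step is to insert the unrefuted preconditions into the states of a leaf before filling the remaining gaps by inertia. The proof covers lifted models, partial states, partial actions and every order of rule application. We also correct a misprinted index in one rule, and show that the result fails without a correction.

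## 1. Introduction

An action model lists the preconditions and effects of the operators available to a planner. When it is learned from traces in which some facts and actions are hidden, many models may explain the data. It is natural to ask for the *minimal* ones, which have as many preconditions and as few effects as the data allow.

Lamanna et al. [6] search for these models with rules that refine a candidate model, complete the traces, and split into cases. Their main result consists of a soundness theorem and a completeness theorem for these rules [6, Theorems 1 and 2], which they extend to partial actions [6, Section 7]. This paper reproves all of it, with the following simplifications.

- **Soundness follows from one construction.** At a leaf, we add to each state the potential preconditions of the next action, and let each atom keep its latest value. Preconditions and effects then hold at once, and only the frame condition requires an argument. This replaces Lemmas 7 and 8 and the auxiliary rules (11) and (12) of [6].
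- **Completeness follows from one walk down the tree.** We fix an execution of a consistent model and follow the branch that agrees with it. Each rule is checked in one line and in one direction. We need neither the converse directions of Lemmas 1–6 of [6] nor its Lemma 9, on the uniqueness of the minimal model at a leaf.

After reviewing earlier work in Section 2, we give the definitions in Section 3 and the rules in Section 4. The proof is in Section 5. Section 6 adds partial actions, and Section 7 concludes.

## 2. Related work

The rules and theorems treated here are due to Lamanna et al. [6], and we know of no proof other than theirs. We keep two of their ideas: gaps in a trace are filled by inertia, and a consistent model is followed from the root to a leaf. Our invariant is their satisfaction relation, with the execution held fixed. They also consider adding potential preconditions to states, and reject this as an inference rule because those preconditions are unverified [6, Section 4.2]. Our observation is that this step is harmless at a leaf, and that taking it first shortens the soundness proof.

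For fully observed traces, Stern and Juba [9] bound preconditions and effects by set inclusions, which they attribute to earlier work of Wang and of Walsh and Littman. Our conditions (P), (E) and (F) are those of Juba et al. [5, Definition 3]; see also Aineto and Scala [1, Lemma 3]. Juba et al. also prove by induction that their learner keeps bounding the true model.

For partial observations, Amir and Chang [2] represent the consistent models by a logical formula. The EPI-SAM algorithm of Le et al. [7] uses a device related to ours: it tests a candidate precondition by assuming it in the traces and looking for a conflict. Gösgens et al. [4] obtain completeness results for different algorithms, in a setting with hidden predicates and implicit action arguments.

Finally, the overall pattern is the usual one for tableaux. An open saturated branch gives a model, and every model selects an open branch [8]. Bry and Yahya [3] use tableaux in this way to generate minimal Herbrand models. No result from these works is assumed below.

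## 3. Preliminaries

Fix finite sets of predicates and operators. We write $\bar l$ for the complement of a literal $l$. A set of literals *decides* an atom $q$ if it contains $q$ or $\neg q$. It is *contradictory* if it contains both, for some $q$.

**Definition 1** *(Action model).* An action model $\mathcal M$ assigns two disjoint sets to each operator $op$ with parameters $\boldsymbol x$: a set $\mathsf{pre}_{\mathcal M}(op)$ of atoms over $\boldsymbol x$, and a non-contradictory set $\mathsf{eff}_{\mathcal M}(op)$ of literals over $\boldsymbol x$.

As in [6], a *ground action* $a=op(\boldsymbol c)$ has pairwise distinct constants as arguments. Substitution is therefore a bijection from the literals over $\boldsymbol x$ to the literals over $\boldsymbol c$. For a set $X(op)$ of lifted literals, $X(a)$ denotes its image. Updating $X(a)$ means updating $X(op)$ through this bijection.

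A *state* over a finite set of constants is a non-contradictory set of ground literals that decides every atom. A triple $(s,a,s')$ is a *transition* of $\mathcal M$ if $\mathsf{pre}_{\mathcal M}(a)\subseteq s$ and $s'$ is obtained from $s$ by making the effects of $a$ true and changing nothing else. For states $s,s'$, this means exactly that

$$
\text{(P)}\ \ \mathsf{pre}_{\mathcal M}(a)\subseteq s,\qquad
\text{(E)}\ \ \mathsf{eff}_{\mathcal M}(a)\subseteq s',\qquad
\text{(F)}\ \ s'\setminus s\subseteq\mathsf{eff}_{\mathcal M}(a).
$$

**Definition 2** *(Partial traces and consistency).* A *partial trace* is a sequence $\hat s_0,a_1,\hat s_1,\dots,a_n,\hat s_n$ of subsets of states and ground actions, over its own finite set of constants. A *completion* replaces each $\hat s_j$ by a state $s_j\supseteq\hat s_j$. A model is *consistent* with a finite family $\hat{\mathcal T}$ of partial traces if each of them has a completion whose steps are all transitions of the model.

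**Definition 3** *(Minimal model).* Write $\mathcal M\preceq\mathcal M'$ if $\mathsf{pre}_{\mathcal M}(op)\supseteq\mathsf{pre}_{\mathcal M'}(op)$ and $\mathsf{eff}_{\mathcal M}(op)\subseteq\mathsf{eff}_{\mathcal M'}(op)$ for all $op$. A *minimal model* of $\hat{\mathcal T}$ is a $\preceq$-minimal element of the set of models consistent with $\hat{\mathcal T}$.

This is the form of the order given in [6, Proposition 2]. The original definition [6, Definition 14] is phrased through transitions. For each predicate $p$ and each transition $(s,a,s')$ of $\mathcal M$, it requires a transition $(t,a,t')$ of $\mathcal M'$ such that the $p$-atoms of $t$ lie in $s$ and the $p$-literals of $t\cap t'$ lie in $s\cap s'$. Our inclusions give this with $t=s$, since in $\mathcal M'$ the action is still applicable and changes at least as much. A model that is minimal in that sense is thus minimal in ours, so Theorem 2 below covers both definitions.

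## 4. Completion rules for partial traces

The rules act on *nodes* $(\mathsf{pre}_?,\mathsf{eff}_!,\mathsf{eff}_?,\hat{\mathcal T}')$. The first three components give each operator its potential preconditions, definite effects and potential effects. The last holds the current traces, whose partial states may become contradictory. Put $\mathsf{eff}_{!?}=\mathsf{eff}_!\cup\mathsf{eff}_?$. Our rule R$m$ is rule $(m)$ of [6].

### 4.1. Rules for single transitions

Let $(\hat s,a,\hat s')$ be a step of a current trace.

- **R4.** Add to $\mathsf{eff}_!(a)$ every literal $l$ over the arguments of $a$ with $\bar l\in\hat s$ and $l\in\hat s'$.
- **R5.** Remove from $\mathsf{eff}_?(a)$ every $l$ with $l\in\mathsf{eff}_!(a)$ or $\bar l\in\hat s'$.
- **R6.** Remove from $\mathsf{pre}_?(a)$ every $q$ with $\neg q\in\hat s$.
- **R7.** Add $\mathsf{eff}_!(a)$ to $\hat s'$.
- **R8.** For every ground literal $l\notin\mathsf{eff}_{!?}(a)$: if $l\in\hat s'$, add $l$ to $\hat s$; if $\bar l\in\hat s$, add $\bar l$ to $\hat s'$.

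### 4.2. Rules for splitting into cases

To *split $\hat s$ on $q$* is to create two children, adding $q$ to $\hat s$ in one and $\neg q$ in the other. Let $i<k$ be positions of a current trace such that no $\hat s_j$ with $i<j<k$ decides the ground atom $q$.

- **R9.** If $\neg q\in\hat s_i$, $\;q\in\hat s_k\cup\mathsf{pre}_?(a_k)$, and $q\notin\mathsf{pre}_?(a_j)$ for $i<j<k$, split $\hat s_{i+1}$ on $q$.
- **R10.** If $q\in\hat s_i\cup\mathsf{pre}_?(a_{i+1})$, $\;\neg q\in\hat s_k$, and $q\notin\mathsf{pre}_?(a_{j+1})$ for $i<j<k$, split $\hat s_{k-1}$ on $q$.

A rule is *applicable* if its premises hold and every child differs from the node. Thus a split whose premises hold is applicable exactly when the state to be split does not decide $q$.

**Definition 4** *(Completion tree).* The root of a completion tree for $\hat{\mathcal T}$ has traces $\hat{\mathcal T}$. For each operator, it has all atoms over the parameters in $\mathsf{pre}_?$, all literals over the parameters in $\mathsf{eff}_?$, and $\mathsf{eff}_!=\emptyset$. Each node is expanded by an arbitrarily chosen applicable rule, and is a *leaf* if there is none. A leaf $N$ is *open* if none of its partial states is contradictory. We write $\mathcal M_N$ for its pair $(\mathsf{pre}_?,\mathsf{eff}_!)$.

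Every completion tree is finite. Along a branch, the partial states and $\mathsf{eff}_!$ only grow, $\mathsf{pre}_?$ and $\mathsf{eff}_?$ only shrink, and each step changes one of these finite sets.

Rule (10) is printed in [6] with $a_j$ where R10 has $a_{j+1}$, the action executed in $\hat s_j$. The next example shows that a correction is necessary.

**Example 1.** Let $q=p(c)$, let $u,v$ be unary operators, and take the traces

$$
\{q\},\ u(c),\ \emptyset,\ v(c),\ \{\neg q\}
\qquad\text{and}\qquad
\{\neg q\},\ v(c),\ \{\neg q\}.
$$

The model with no preconditions and the single effect $\neg p(x)$ for $u$ is consistent with them. Applying R5 and R6 to the second trace gives $\mathsf{eff}_?(v)=\{\neg p(x)\}$ and $\mathsf{pre}_?(v)=\emptyset$. The only applicable rule is now R10, on the first trace with $(i,k)=(0,2)$. The printed index blocks it, because $q\in\mathsf{pre}_?(u(c))$. The tree would then have a single leaf, whose model has no effects and cannot explain the first trace. Both theorems would fail.

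The proof of [6, Lemma 7] assumes that rule (10) applies in this situation, so we regard the index as a misprint. One could instead delete the conditions "$q\notin\mathsf{pre}_?(\cdot)$" from the splitting rules. The proofs below hold verbatim for that version too.

## 5. Soundness and completeness

Fix any completion tree for $\hat{\mathcal T}$.

**Theorem 1** *(Soundness).* *For every open leaf $N$, the pair $\mathcal M_N$ is an action model consistent with $\hat{\mathcal T}$.*

**Proof.** Take a trace $\hat s_0,a_1,\dots,a_n,\hat s_n$ of $N$, and put

$$
d_j=\hat s_j\cup\mathsf{pre}_?(a_{j+1})\quad(j<n),\qquad d_n=\hat s_n .
$$

No $d_j$ is contradictory, since $N$ is open and R6 is not applicable. Define states $s_j\supseteq d_j$ as follows. In $s_0$, an atom has its value from the first $d_j$ that decides it, and is true if there is none. Afterwards it keeps its value until some $d_j$ prescribes the opposite one. The rules only add literals to traces, so this is a completion of the corresponding input trace.

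We check each step $(s_{k-1},a_k,s_k)$ against $\mathcal M_N$. Condition (P) holds by construction, and (E) holds because R7 is not applicable.

For (F), let $l\in s_k\setminus s_{k-1}$, and let $q$ be its atom. By construction $l\in d_k$, and $\bar l\in d_i$ for the last $i<k$ such that $d_i$ decides $q$. Note that the negative literals of any $d_j$ lie in $\hat s_j$.

- If $l=\neg q$, the premises of R10 hold for $(i,k)$. As $N$ is a leaf, $\hat s_{k-1}$ decides $q$. Hence $i=k-1$.
- If $l=q$, then $q\notin d_{j-1}\supseteq\mathsf{pre}_?(a_j)$ for $i<j\le k$. So the premises of R9 hold for $(i,k)$ if $q\in\hat s_k$, and for $(i,k+1)$ otherwise. As $N$ is a leaf, $\hat s_{i+1}$ decides $q$. Hence $i=k-1$.

In both cases $\hat s_{k-1}$ and $\hat s_k$ decide $q$, so $\bar l\in\hat s_{k-1}$ and $l\in\hat s_k$. The literal $l$ is over the arguments of $a_k$, since otherwise R8 would add it to $\hat s_{k-1}$. As R4 is not applicable, $l\in\mathsf{eff}_!(a_k)$. This proves (F).

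It remains to check Definition 1. Each definite effect $l$ was added by R4 at a step $(\hat s,a,\hat s')$ with $\bar l\in\hat s$. At that step, (P) gives $l\notin\mathsf{pre}_?(a)$ and (E) gives $\bar l\notin\mathsf{eff}_!(a)$. □

**Theorem 2** *(Completeness).* *For every model $\mathcal M$ consistent with $\hat{\mathcal T}$, there is an open leaf $N$ with $\mathcal M_N\preceq\mathcal M$. If $\mathcal M$ is minimal, then $\mathcal M_N=\mathcal M$.*

**Proof.** Fix completions $\mathcal T$ of the input traces whose steps are transitions of $\mathcal M$. Call a node *faithful* if $\mathcal T$ completes its traces and, for each operator,

$$
\mathsf{pre}_{\mathcal M}\subseteq\mathsf{pre}_?,\qquad
\mathsf{eff}_!\subseteq\mathsf{eff}_{\mathcal M}\subseteq\mathsf{eff}_{!?}.
$$

The root is faithful. We claim that every faithful node other than a leaf has a faithful child. At a split, choose the child that agrees with $\mathcal T$. Any other rule acts on a step $(\hat s,a,\hat s')$, which $\mathcal T$ completes to a transition $(s,a,s')$. Its child is faithful for the following reason.

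| Rule | Reason |
|---|---|
| R4 | An added literal lies in $s'\setminus s$, hence in $\mathsf{eff}_{\mathcal M}(a)$ by (F). |
| R5 | A literal leaving $\mathsf{eff}_{!?}(a)$ is not in $s'$, hence not in $\mathsf{eff}_{\mathcal M}(a)$ by (E). |
| R6 | A removed atom is not in $s$, hence not in $\mathsf{pre}_{\mathcal M}(a)$ by (P). |
| R7 | An added literal lies in $\mathsf{eff}_{\mathcal M}(a)$, hence in $s'$ by (E). |
| R8 | Here $l\notin\mathsf{eff}_{\mathcal M}(a)$, so by (F), $l\in s'$ implies $l\in s$, and $\bar l\in s$ implies $\bar l\in s'$. |

Since the tree is finite, it has a faithful leaf $N$. This leaf is open because $\mathcal T$ completes its traces, and the displayed inclusions give $\mathcal M_N\preceq\mathcal M$. By Theorem 1, $\mathcal M_N$ is consistent with $\hat{\mathcal T}$, so it equals $\mathcal M$ if $\mathcal M$ is minimal. □

The models of the open leaves are thus consistent, and every consistent model lies above one of them. Their minimal elements are therefore exactly the minimal models of $\hat{\mathcal T}$.

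## 6. Partial traces with partial actions

A trace may also contain a *partial action* $\hat a$, that is, a pattern matched by a set of ground actions over the constants of the trace. A completion must replace it by a matching action. Rules R4–R10 are used where the actions involved are ground, and there is one more rule [6, (15) and (16)].

- **R16.** Given a step $(\hat s,\hat a,\hat s')$ with $\hat a$ not ground, create one child for each *candidate* $a$, replacing $\hat a$ by $a$. A candidate is a ground action matching $\hat a$ such that (i) no $l\in\mathsf{eff}_!(a)$ has $\bar l\in\hat s'$, and (ii) every $l$ with $\bar l\in\hat s$ and $l\in\hat s'$ lies in $\mathsf{eff}_{!?}(a)$.

Condition (ii) combines the last two conditions of [6, (15)]. If there is no candidate, the branch fails and contributes no leaf.

**Theorem 3** *(Partial actions).* *With R16 added, Theorems 1 and 2 hold for traces with partial states and partial actions.*

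**Proof.** The tree remains finite, because R16 has finitely many children and removes a partial action. All actions at a leaf are ground and match the input, so the proof of Theorem 1 is unchanged. In the proof of Theorem 2, suppose R16 is applied at a faithful node. The action used by $\mathcal T$ at that step matches $\hat a$, satisfies (i) by (E), and satisfies (ii) by (F). It is therefore a candidate, and the corresponding child is faithful. □

## 7. Conclusions

Rules R4–R8 are conditions (P), (E) and (F), read forwards or contrapositively, so they preserve agreement with any fixed execution. The one reading missing from the rules is the forward use of (P), which puts preconditions into states. Making that step once, at a leaf, and filling the gaps by inertia produces an execution of the leaf's model. These two facts give the soundness and completeness theorems of [6]. The separate results of [6] on the termination and running time of its compact implementation are not treated here.

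## References

Statement numbers for [1] and [5] refer to the arXiv versions.

[1] D. Aineto, E. Scala, Action model learning with guarantees, in: Proceedings of KR 2024. arXiv:2404.09631.

[2] E. Amir, A. Chang, Learning partially observable deterministic action models, J. Artif. Intell. Res. 33 (2008) 349–402.

[3] F. Bry, A. Yahya, Positive unit hyperresolution tableaux and their application to minimal model generation, J. Autom. Reason. 25 (2000) 35–82.

[4] J. Gösgens, N. Jansen, H. Geffner, Learning lifted action models from traces with minimal information about actions and states, in: Proceedings of KR 2026. arXiv:2605.18627.

[5] B. Juba, H.S. Le, R. Stern, Safe learning of lifted action models, in: Proceedings of KR 2021, pp. 379–389. arXiv:2107.04169.

[6] L. Lamanna, L. Serafini, A. Saetti, A.E. Gerevini, P. Traverso, Lifted action models learning from partial traces, Artif. Intell. 339 (2025) 104256.

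[7] H.S. Le, B. Juba, R. Stern, Learning safe action models with partial observability, in: Proceedings of AAAI 2024, pp. 20159–20167.

[8] R.M. Smullyan, First-Order Logic, Springer, 1968.

[9] R. Stern, B. Juba, Efficient, safe, and probably approximately complete learning of action models, in: Proceedings of IJCAI 2017, pp. 4405–4411.
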